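\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\V}{\boldsymbol{V}}
\newcommand{\Fl}{\mathcal{E}}
\newcommand{\iu}{\mathrm{i}}

\title{The Exact Convergence Rate and Error Floor of TernaryVote\\ on Heterogeneous Data with Byzantine Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textit{TernaryVote} compresses gradients to ternary vectors and aggregates them by majority vote. On heterogeneous data, the known guarantees for this method and its binary special case have an error floor of order $1/\sqrt{M}$, where $M$ is the number of workers. In this paper, we determine the worst-case convergence rate of the unmodified algorithm up to absolute constants. Let $c$ bound the gradient coordinates and let $c\le A\le B$ be the compressor parameters. When $AB\ge2c^2$, the floor per coordinate is $\Theta(c^3/(B^2+MAB))$, in place of the previous $\mathcal{O}(B/\sqrt M)$. It therefore decreases as the privacy protection is strengthened. For the stochastic-sign compressor with $A=B=c$, the floor is $\Theta(c/M^{3/4})$, and one formula covers the transition between the two regimes. With the compressor tuned to the number of rounds $T$, the gradient norm decays as $\Theta(T^{-2/9})$ for ternary messages and $\Theta(T^{-1/5})$ for binary ones, compared with the previous $\mathcal{O}(T^{-1/8})$. The upper and lower bounds also match in the presence of Byzantine workers, including those who send arbitrary ternary vectors.
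\end{abstract}

\section{Introduction}
A distributed learning system has to protect the data of its workers, keep their messages short, and withstand workers that misbehave. Majority vote over randomized signs addresses the three requirements together. The randomization provides privacy, each coordinate costs at most one ternary symbol in each direction, and each worker has only one vote. This approach leads from {\scriptsize SIGN}SGD \citep{bernstein2019}, through the stochastic-sign compressor \citep{jin2020,xiang2023}, to the \textit{TernaryVote} algorithm of \citet{jin2024}.

The vote is nonlinear, so it is biased when the workers hold different data. For $M$ workers, dimension $d$ and compressor parameters $B\ge 2A$, \citet[Theorem 5]{jin2024} prove that
\begin{equation}\label{old}
\frac1T\sum_{t}\E\|\nabla F(\w^{(t)})\|_1=\mathcal{O}\bigg(\sqrt{\frac dT}+\frac{\|\bar{\boldsymbol\sigma}\|_1}{\sqrt M}+\frac{Bd}{\sqrt M}\bigg),
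\end{equation}
where $\bar{\boldsymbol\sigma}$ bounds the standard deviations of the gradient noise. Privacy calls for a large $B$, which makes (\ref{old}) vacuous. For that regime, their Theorem 6 bounds the squared $\ell_2$ norm by $\mathcal{O}(B/\sqrt T+1/B)$, provided that $M=o(\sqrt T)$. Later analyses of the binary vote retain the floor $d/\sqrt M$ \citep{jiang2024,jiang2025}, and a three-worker example shows that some positive floor is unavoidable \citep{jiang2026}. To our knowledge, its size has remained unknown.

\textbf{Our contributions}. We determine the floor and the rate at which it is approached.
\begin{itemize}
\item Under the assumptions of (\ref{old}), with gradient coordinates bounded by $c$, we replace its right-hand side by
\begin{equation}\label{new}
\mathcal{O}\bigg(\sqrt{\frac dT}+\Big(\frac{ABd^3}{MT}\Big)^{1/4}+\frac{c^3d}{B^2+MAB}\bigg).
\end{equation}
No relation between $M$, $B$ and $T$ is needed. The general bound (Theorem \ref{upper}) covers all $c\le A\le B$ and adapts to the degree of heterogeneity.
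\item We prove a matching lower bound for every term (Theorems \ref{floor}--\ref{exact}). The floor persists at every iterate, for every learning rate schedule, on a convex problem with exact gradients.
\item We show that the floor changes from order $1/M$ to order $M^{-3/4}$ as $AB$ approaches $c^2$, and that the optimally tuned ternary vote is polynomially faster than the optimally tuned binary vote (Section \ref{noattack}).
\item For $AB\ge 2c^2$, we show that $K$ attackers add $\Theta(dKc/M)$ to the floor if they use the compressor, and $\Theta(dKB/M)$ if they may bypass it (Section \ref{byz}).
\end{itemize}

\section{Related Work}
\textbf{Majority Vote on Heterogeneous Data}: \citet{chen2020} explain the failure of {\scriptsize SIGN}SGD by the gap between the median and the mean. By adding noise whose scale grows with $T$, they obtain a gradient norm of order $T^{-1/8}$. \citet{jin2020} introduce the stochastic-sign compressor. \citet{xiang2023} prove a floor of order $d/\sqrt M$ for it, and \citet{jiang2024,jiang2025} obtain $\mathcal{O}(\sqrt{d/T}+d/\sqrt M)$ with variance reduction and momentum, respectively. For full-batch gradients, \citet[Theorem 9]{jin2024} state a floor $2Bd/(c_0M)$ with an unquantified $c_0>0$; see Remark \ref{compare}. The closest lower bound is that of \citet{jiang2026}. They observe that three binary voters with means proportional to $(1,1,-2)$ cast a biased vote, and they realize these means by linear offsets of a common loss. We use their triple as one building block.

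\textbf{Other Aggregators}: The floor can be removed by changing the server rule. Examples are averaging \citep[Theorem 4]{jin2024}, a randomized sign at the server, with rate $T^{-1/4}$ \citep{jiang2025}, and tracking compressed gradient increments, with rate $T^{-1/3}$ under mean-squared smoothness \citep{jiang2026}. We study the vote itself. Our lower bounds show that no choice of $A$, $B$ and a constant learning rate gives it those exponents.

\textbf{Robustness}: \citet{bernstein2019} treat blind attackers on homogeneous data. \citet{paz2026} compute the robustness coefficient of the binary vote and prove convergence against omniscient attackers, for homogeneous data and growing batches. On heterogeneous data, \citet{xiang2023} bound the effect of $K$ attackers on the binary vote by $\mathcal{O}(dKB/M)$, on top of the $dB/\sqrt M$ floor. \citet[Theorems 7 and 8]{jin2024} treat attackers who feed false gradients to the ternary compressor.

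\section{Problem Setup and Preliminaries}
\subsection{Problem Setup}
A server and $M$ honest workers minimize $F(\w)=\frac1M\sum_{m=1}^Mf_m(\w)$ over $\mathbb{R}^d$. In round $t$, worker $m$ computes a stochastic gradient $\g_m^{(t)}$ of $f_m$ at the model $\w^{(t)}$. We write $X\lesssim Y$ if $X\le CY$ for an \emph{absolute} constant $C$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$.

\subsection{Gradient Compression}
Let $0<c\le A\le B$. For $x\in[-c,c]$, the compressor of \citet{jin2023} is
\[
ternary(x,A,B)=\begin{cases}\pm1,&\text{with probability }(A\pm x)/(2B),\\ 0,&\text{with probability }1-A/B.\end{cases}
\]
It acts on each coordinate with fresh independent randomness. The case $A=B$ is the stochastic-sign compressor. We leave the mechanism unchanged, so the privacy analysis of \citet{jin2024} applies as it stands.

\subsection{Threat Model}
There are $K$ additional workers, $0\le K\le M$, who may collude. They know the losses, the past, and the honest messages of the current round. We consider two models, each with a strength parameter $h$.
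\begin{itemize}
\item \emph{Restricted attackers} ($h=c$) choose any vectors in $[-c,c]^d$, which are then passed through the compressor. This is the model analyzed by \citet{jin2024}.
\item \emph{Unrestricted attackers} ($h=B$) send any vectors in $\{-1,0,1\}^d$.
\end{itemize}

\subsection{The Overall Distributed Learning Process}
In round $t=0,1,\dots$, honest worker $m$ sends $ternary(\g_m^{(t)},A,B)$. The server sums all $M+K$ messages and takes the coordinate-wise sign $\V^{(t)}$ of the sum, with $\sign(0)=0$. The update is $\w^{(t+1)}=\w^{(t)}-\eta\V^{(t)}$. We measure the error by
\[
\mathrm{Err}_T=\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\w^{(t)})\|_1 .
\]

\section{The Convergence of \textit{TernaryVote}}
\subsection{Matching Upper and Lower Bounds}
Fix $\Delta,L>0$ and $\zeta\in[0,c]$.
\begin{Assumption}[Lower bound]\label{A1}
$F(\w^{(0)})-\inf F\le\Delta$.
\end{Assumption}
\begin{Assumption}[Smoothness]\label{A2}
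$F(\w')\le F(\w)+\langle\nabla F(\w),\w'-\w\rangle+\frac L2\|\w'-\w\|_2^2$ for all $\w,\w'$.
\end{Assumption}
\begin{Assumption}[Gradient bound]\label{A3}
Given the past, the $\g_m^{(t)}$ are independent across workers, have means $\nabla f_m(\w^{(t)})$, and satisfy $\|\g_m^{(t)}\|_\infty\le c$.
\end{Assumption}
\begin{Assumption}[Heterogeneity]\label{A4}
Either $\zeta=c$, or $\frac1M\sum_m|\nabla f_m(\w)_i-\nabla F(\w)_i|^3\le\zeta^3$ for all $\w$ and $i$.
\end{Assumption}
Assumptions \ref{A1}--\ref{A3} are made by \citet{jin2024}, and Assumption \ref{A4} imposes nothing when $\zeta=c$. Define
\begin{equation}\label{scales}
\begin{gathered}
s=\frac{\sqrt{B^2+MAB}}{M},\qquad s_0=\frac{\sqrt{B^2+M(AB-\zeta^2)}}{M},\\
\beta=\frac{\zeta^3}{B^2+MAB}+\frac{Kh}{M},\qquad \Fl=\beta\sqrt{\frac{s+\beta}{s_0+\beta}}.
\end{gathered}
\end{equation}
Informally, $s$ and $s_0$ are the largest and smallest noise levels of the tally near a stationary point, in units of the gradient. The quantity $\beta$ is the distance by which heterogeneity and attackers can move the point where the vote changes sign. Note that $\Fl\ge\beta$, and that $\Fl\asymp\beta$ whenever $AB\ge2\zeta^2$. We also set
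\[
q=\min\Big\{1,\frac{MA}B\Big\},\qquad \rho=\frac{\Delta}{d\eta T}+L\eta q,\qquad G=\min\Big\{c,\sqrt{\frac{L\Delta}{d}}\Big\}.
\]
The initial point already satisfies $\|\nabla F(\w^{(0)})\|_1\le\sqrt2\,dG$, because $\|\nabla F\|_\infty\le c$ and $\|\nabla F(\w^{(0)})\|_2^2\le2L\Delta$. All statements about tight rates are understood to be capped at this trivial level $dG$.

\begin{Theorem}[\textbf{Convergence of \textit{TernaryVote}}]\label{upper}
Under Assumptions \ref{A1}--\ref{A4}, in either threat model and for all $\eta>0$ and $T\ge1$,
\begin{align}
\mathrm{Err}_T&\lesssim d\big(\rho+\sqrt{s\rho}+\Fl\big),\label{l1}\\
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\w^{(t)})\|_2^2&\lesssim d(s+c)\Big(\rho+\frac{\beta^2}{s_0+\beta}\Big).\label{l2}
\end{align}
\end{Theorem}

The proof of (\ref{old}) bounds the probability of a wrong vote by a concentration inequality, which says nothing about gradients below the noise level. We instead expand the expected vote by Fourier inversion, uniformly in $M$ and $A/B$. The linear term is a positive multiple of the true gradient, and the remainder is cubic. The next two theorems show that (\ref{l1}) is sharp.

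\begin{Theorem}[\textbf{Lower Bound on the Floor}]\label{floor}
Let $M\ge3$ and $d\ge2$. In either threat model, there are convex losses with exact gradients satisfying Assumptions \ref{A1}--\ref{A4}, and an attack that ignores the past, such that
\[
\E\|\nabla F(\w^{(t)})\|_1\gtrsim d\min\{G,\Fl\}
\]
for every $t\ge0$ and every deterministic sequence of learning rates $\eta_0,\eta_1,\ldots\ge0$.
\end{Theorem}

\begin{Theorem}[\textbf{Lower Bound on the Remaining Terms}]\label{transient}
For all $\eta>0$ and $T\ge1$, there are identical losses with exact gradients satisfying Assumptions \ref{A1}--\ref{A4} such that $\mathrm{Err}_T\gtrsim d\min\{G,\rho+\sqrt{s\rho}\}$ when the attackers, if any, compress the zero vector.
\end{Theorem}

Let $\mathcal{R}_T=\inf_{\eta\ge0}\sup\mathrm{Err}_T$, where the supremum is over all problems satisfying Assumptions \ref{A1}--\ref{A4} and all attacks in the given model. The three theorems combine into our main result.

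\begin{Theorem}[\textbf{Exact Rate of \textit{TernaryVote}}]\label{exact}
For all $M\ge3$, $d\ge2$, $T\ge1$, $0\le K\le M$ and $0\le\zeta\le c\le A\le B$,
\[
\mathcal{R}_T\asymp\min\bigg\{dG,\ \sqrt{\frac{L\Delta d}{T}}+\Big(\frac{ABL\Delta d^3}{MT}\Big)^{1/4}+d\,\Fl\bigg\}.
\]
The second expression in the minimum is achieved by $\eta=\sqrt{\Delta/(LdqT)}$.
\end{Theorem}

\subsection{Convergence Results in the Absence of Attackers}\label{noattack}
For $K=0$ we have $\beta\le B/M\le s_0$, so that
\begin{equation}\label{K0}
\Fl\asymp\frac{\zeta^3}{(B^2+MAB)^{3/4}\,\big(B^2+M(AB-\zeta^2)\big)^{1/4}}.
\end{equation}
For $\zeta=c$ and $B\ge2A$, this gives (\ref{new}). For $\zeta=0$ there is no floor, whatever the batch size and the shape of the gradient noise. Table \ref{tab} lists three cases.

\begin{table}[h]
\centering
\caption{Error floor per coordinate for $K=0$ and $\zeta=c$, up to constants.}\label{tab}
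\smallskip
\begin{tabular}{lll}
\toprule
Compressor & Previous upper bound & Tight bound\\
\midrule
$B\ge2A$ & $B/\sqrt M$ \citep{jin2024} & $c^3/(B^2+MAB)$\\
$A=B\ge2c$ & $B/\sqrt M$ \citep{xiang2023} & $c^3/(MB^2)$\\
$A=B=c$ & $c/\sqrt M$ \citep[with momentum]{jiang2025} & $c/M^{3/4}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{Remark}[\textbf{Comparison with the Original Analysis}]\label{compare}
Take the learning rate $\eta=1/\sqrt{TLd}$ of \citet{jin2024}. Since $\sqrt{s\rho}\le s+\rho$ and $\Fl\lesssim s\lesssim B/\sqrt M$, (\ref{l1}) always implies (\ref{old}), without the variance term. For a fixed ratio $A/B\le1/2$ and $B\ge c\sqrt M$, (\ref{l2}) is $\mathcal{O}(B/\sqrt{MT}+1/(M^2B^4))$, which improves the term $1/B$ of their Theorem 6. Finally, for $B=2A=2c$ and $T=M^2$, Theorem \ref{transient} gives an error of order at least $M^{-3/4}$. Their full-batch bound is then $\mathcal{O}(1/(c_0M))$, so its factor $c_0$ must tend to zero as $M$ grows.
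\end{Remark}

\begin{Remark}[\textbf{The Exponent $3/4$}]
When $A=B=c$, workers with gradients near $\pm c$ vote almost deterministically and can cancel in pairs. A few remaining workers then decide the vote, and a coordinate with gradient of order $c/M$ can move uphill at constant speed. This offsets the progress of a noisy coordinate with gradient of order $c/M^{3/4}$, which moves downhill at speed $M^{-1/4}$. Doubling $A$ and $B$ removes the effect.
\end{Remark}

\begin{Corollary}[\textbf{Optimal Tuning}]\label{tuned}
Let $K=0$, $\zeta=c$, $M\ge3$, $d\ge2$ and $\tau=L\Delta/(c^2MdT)$. For all sufficiently large $T$,
\[
\inf_{c\le A\le B}\mathcal{R}_T\asymp dc\,\tau^{2/9},\qquad \inf_{c\le A=B}\mathcal{R}_T\asymp dc\,(\tau/M)^{1/5}.
\]
These rates are achieved by $(A,B)=(c,c\tau^{-1/9})$ and by $A=B=c(M^4\tau)^{-1/10}$, respectively.
\end{Corollary}
For comparison, balancing the two terms in Theorem 6 of \citet{jin2024} gives a gradient norm of order $T^{-1/8}$.

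\section{Byzantine Resilience}\label{byz}
Suppose that $AB\ge2c^2$. Then Theorems \ref{upper} and \ref{floor} identify the floor per coordinate as
\[
\frac{\zeta^3}{B^2+MAB}+\frac{Kc}M\quad\text{(restricted)},\qquad\qquad \frac{\zeta^3}{B^2+MAB}+\frac{KB}M\quad\text{(unrestricted)}.
\]
In the restricted model, the bound of \citet[Theorem 7]{jin2024} is of order at least $B/\sqrt M+KA/M$ per coordinate. Both of its terms grow with the privacy level, whereas neither term of the true floor does.

\begin{Remark}[\textbf{Privacy and Robustness}]
Let $B\ge2A\ge4c$ and let $b$ be the batch size. The calibration in \citet[Theorem 3]{jin2024}, composed over $T$ rounds to a target Gaussian privacy parameter $\mu_T$, sets $AB\asymp dTc^2/(b\mu_T)^2$. Heterogeneity then contributes only $\mathcal{O}(cb^2\mu_T^2/(MT))$ to $\mathrm{Err}_T$. On the other hand, $K\ge Mc/B$ unrestricted attackers force the trivial error $dG$. Since $B\ge\sqrt{AB}$, a single one does so once $dT\gtrsim(Mb\mu_T)^2$. At high privacy, the resilience of the vote thus depends on the attackers having to use the compressor.
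\end{Remark}

\begin{Remark}[\textbf{Blind Attackers}]
Suppose that $K<M$ attackers compress $-\nabla F(\w^{(t)})$. They behave as honest workers with loss $-F$, and the average of all $M+K$ losses is $\frac{M-K}{M+K}F$. Hence $\mathrm{Err}_T$ is at most $\frac{M+K}{M-K}$ times the attack-free bound (\ref{l1}) for $M+K$ workers and $\zeta=c$. Unlike Theorem 8 of \citet{jin2024}, this needs no condition $M+K=o(\sqrt T)$.
\end{Remark}

\section{Limitation}
The lower bounds concern \textit{TernaryVote}, not all algorithms with ternary messages. Theorem \ref{floor} allows any deterministic schedule, but Theorems \ref{transient} and \ref{exact} concern constant learning rates. As in \citet{jin2024}, the gradients are assumed bounded, so the bias of clipping is not analyzed. We have not optimized the absolute constants, and we report no experiments.

\section{Conclusion}
We have determined the worst-case $\ell_1$ convergence rate of \textit{TernaryVote} for all compressor parameters and under two threat models. The floor caused by heterogeneity is polynomially smaller in $M$ than the earlier $1/\sqrt M$ bounds, and the randomization required for privacy reduces it further. A similarly sharp analysis with active clipping remains open.

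\appendix
\section{Proofs of Theoretical Results}
The letters $\kappa$ and $C$ denote positive absolute constants that may change from line to line. At each use, $\epsilon$ is a sufficiently small positive absolute constant, chosen after the constants in the estimate where it appears.

Multiplying the losses and $A,B,c,\zeta,L,\Delta$ by a common factor changes neither the iterates nor the claims. In the proofs of Theorems \ref{upper}--\ref{transient}, we therefore \emph{normalize $B=M$}. Put $p=A/M$, $a=c/M$, $z=\zeta/M$ and $k=Kh/M$. Then $z\le a\le p\le1$ and
\[
s^2=1+Mp,\qquad s_0^2=1+M(p-z^2),\qquad \beta=\beta_1+k,\qquad \beta_1:=Mz^3/s^2\le1 .
\]
Here $k=Ka$ for restricted attackers and $k=K$ for unrestricted ones. We use the even convex function $H(u)=u^2/(s+|u|)$, which plays the role of the mixed norms of \citet{bernstein2019} and \citet{chen2020}.

A \emph{voter} with mean $x\in[-p,p]$ takes the values $\pm1$ with probabilities $(p\pm x)/2$, and is $0$ otherwise. Its variance is $p-x^2$. With $\xi$ uniform on $[0,1]$, it can be realized as
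\begin{equation}\label{coupling}
\mathbf{1}\{\xi>1-(p+x)/2\}-\mathbf{1}\{\xi<(p-x)/2\},
\end{equation}
which is nondecreasing in $x$. For a vector $x$, let $S_x$ be a sum of independent voters with means $x_m$, and let $\Psi(x)=\E\sign(S_x)$.

\subsection{Estimates for the Expected Vote}
We begin with three lemmas on a single vote. The first uses the Berry--Esseen inequality \citep{esseen1945,shevtsova2010}: if $S=\sum_m X_m$ has independent summands, mean $u$ and variance $v>0$, then $\sup_t|P(S\le t)-\Phi((t-u)/\sqrt v)|\le v^{-3/2}\sum_m\E|X_m-\E X_m|^3$, where $\Phi$ is the standard normal distribution function.

\begin{Lemma}\label{coarse}
Let $S$ be an integer constant plus a sum of independent voters, with mean $u$ and variance $v$.
\begin{enumerate}
\item[(a)] If $|u|\ge20$, then $\sign(u)\,\E\sign(S)\ge\frac15\min\{1,|u|/\sqrt v\}$.
\item[(b)] $|\E\sign(S)|\le\min\{1,(|u|+4)/\sqrt v\}$.
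\item[(c)] The derivative of $\E\sign(S)$ in the mean of any one voter lies in $[0,8/\sqrt{1+v}]$.
\end{enumerate}
\end{Lemma}
\begin{proof}
For $v=0$ the minima are read as $1$, and (a) and (b) are trivial. A centered voter is bounded by $2$, so for $v>0$ the Berry--Esseen error is at most $2/\sqrt v$. Since $\E\sign(S)=1-P(S\le0)-P(S<0)$,
\begin{equation}\label{BE}
\big|\E\sign(S)-\big(2\Phi(u/\sqrt v)-1\big)\big|\le4/\sqrt v .
\end{equation}
The function $2\Phi-1$ is $1$-Lipschitz, which gives (b).

For (a), let $u\ge20$ by symmetry. If $u\ge2\sqrt v$, Chebyshev's inequality gives $P(S\le0)\le1/4$, so $\E\sign(S)\ge1/2$. Otherwise, use $2\Phi(t)-1\ge0.4t$ on $[0,2]$ and $0.4u-4\ge u/5$ in (\ref{BE}).

For (c), let $S'$ omit the voter. The derivative is $\frac12\E[\sign(S'+1)-\sign(S'-1)]\in[0,1]$, which suffices for $v<3$. For $v\ge3$, (\ref{BE}) bounds it by $5/\sqrt{v-1}\le8/\sqrt{1+v}$.
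\end{proof}

The error in (\ref{BE}) hides any mean smaller than a constant. To resolve such means we use Fourier inversion, as in the classical derivation of the skewness correction to the normal approximation \citep{esseen1945}. For $\theta\in(0,\pi)$, write $\sigma=\sin\theta$ and $r=1-p+p\cos\theta$. For an integer $n\ge1$, we have $\sin(n\theta)\cot(\theta/2)=1+2\sum_{j=1}^{n-1}\cos j\theta+\cos n\theta$. Hence a bounded integer-valued $S$ with characteristic function $\varphi$ satisfies
\begin{equation}\label{inv}
\E\sign(S)=\frac1\pi\int_0^\pi\frac{1+\cos\theta}{\sigma}\operatorname{Im}\varphi(\theta)\,d\theta .
\end{equation}
A voter with mean $x_m$ has characteristic function $\varphi_m=r+\iu x_m\sigma$. Convexity gives $r^2\le1-p+p\cos^2\theta$, that is, $1-r^2\ge p\sigma^2$. Thus $1-|\varphi_m|^2\ge(1-r^2)(1-x_m^2/p)$, and
\begin{equation}\label{mod}
|\varphi_m|\le e^{-(1-r^2)(1-x_m^2/p)/2}\le e^{-(p-x_m^2)\sigma^2/2}.
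\end{equation}
From $\frac2\pi\theta\le\sin\theta\le\theta$ on $[0,\pi/2]$, we get
\begin{equation}\label{gauss}
\int_0^\pi\sigma^ne^{-t\sigma^2}d\theta\lesssim(1+t)^{-(n+1)/2}\qquad(t\ge0,\ 0\le n\le8).
\end{equation}
Finally, suppose that $J(\theta)\ge0$ and $J(\pi-\theta)\ge-J(\theta)$ for $\theta\le\pi/2$. Pairing $\theta$ with $\pi-\theta$ shows that, for any $\omega\ge1$,
\begin{equation}\label{fold}
\int_0^\pi(1+\cos\theta)J\,d\theta\ge2\int_0^{\pi/2}J\cos\theta\,d\theta\ge\int_0^{1/\omega}J\,d\theta .
\end{equation}
To check the hypothesis, we will use that this pairing preserves $\sigma$ and that $|r(\pi-\theta)|\le r(\theta)$ for $\theta\le\pi/2$.

\begin{Lemma}[\textbf{Expansion of the Expected Vote}]\label{fine}
Let $x\in[-p,p]^N$ with $\|x\|_2^2\le Np/2$, and put $u=\sum_mx_m$ and $\omega=\sqrt{1+Np}$. There is $\lambda=\lambda(x)\asymp1/\omega$ such that
\[
|\Psi(x)-\lambda u|\lesssim\big(|u|^3+\|x\|_3^3\big)/\omega^3 .
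\]
\end{Lemma}
\begin{proof}
By (\ref{inv}), $\Psi(x)=u$ for $N=1$ and $\Psi(x)=(1-p/2)u$ for $N=2$. Let $N\ge3$ and $\varphi=\prod_m\varphi_m$. By (\ref{mod}), the product of all but at most three of the $|\varphi_m|$ is at most $Ce^{-N(1-r^2)/4}$. Define
\[
J=r^{N-1}\ \text{ if }|r|<\tfrac12,\qquad J=r^{N-1}\prod_m\frac{|\varphi_m|}{|r|}\ \text{ if }|r|\ge\tfrac12,\qquad\lambda=\frac1\pi\int_0^\pi(1+\cos\theta)J\,d\theta .
\]

If $|r|\ge1/2$, then $\varphi=rJe^{\iu\vartheta}$ with $\vartheta=\sum_m\arctan(x_m\sigma/r)$. The inequalities $|\arctan t-t|\le|t|^3/3$ and $|\sin t-t|\le|t|^3/6$ give $|\sin\vartheta-u\sigma/r|\le3(|u|^3+\|x\|_3^3)\sigma^3$. Therefore
\[
|\operatorname{Im}\varphi-u\sigma J|\le3(|u|^3+\|x\|_3^3)\,\sigma^3|\varphi| .
\]
If $|r|<1/2$, expand $t\mapsto\prod_m(r+\iu tx_m\sigma)$ to second order at $t=0$ and evaluate at $t=1$. The terms of order zero and two are real, and each factor has modulus at most $|\varphi_m|$ on $[0,1]$. So
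\[
|\operatorname{Im}\varphi-u\sigma J|\lesssim\|x\|_1^3\,\sigma^3e^{-N(1-r^2)/4}\lesssim\|x\|_3^3\,\sigma^3e^{-N(1-r^2)/8},
\]
where we used $\|x\|_1^3\le N^2\|x\|_3^3$ and $N^2e^{-3N/32}\lesssim1$. In both cases, the error is at most $C(|u|^3+\|x\|_3^3)\sigma^3e^{-Np\sigma^2/8}$. Now (\ref{inv}) and (\ref{gauss}) give the stated remainder.

It remains to estimate $\lambda$. We have $|J|\le2|\varphi|$ if $|r|\ge1/2$, and $|J|\le\prod_{m\ge2}|\varphi_m|$ otherwise. Thus $|J|\lesssim e^{-Np\sigma^2/4}$, and $\lambda\lesssim1/\omega$ by (\ref{gauss}).

For the lower bound, we verify the hypothesis of (\ref{fold}). If $N=3$, then $J\ge0$ everywhere. If $N\ge4$, fix $\theta\le\pi/2$ and $\sigma$, and regard $|J|$ as a function of $t=|r|\in[0,r(\theta)]$. It increases on $[0,1/2)$ and does not jump down at $1/2$. Beyond $1/2$, its logarithmic derivative is
\[
\sum_m\frac{t}{t^2+x_m^2\sigma^2}-\frac1t\ge Nt-\frac1t\ge0,
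\]
because $t^2+x_m^2\sigma^2\le|\varphi_m(\theta)|^2\le1$. Hence $|J(\pi-\theta)|\le J(\theta)$. For $\theta\le1/\omega$, we have $J\ge r^{N-1}\ge1-Np\theta^2/2\ge1/2$. So (\ref{fold}) gives $\lambda\ge1/(2\pi\omega)$.
\end{proof}

The next lemma shows that the cubic term is present. Its case of three binary voters is the computation of \citet{jiang2026}.

\begin{Lemma}[\textbf{Bias of a Balanced Vote}]\label{skew}
There is an absolute constant $\epsilon_0\in(0,1/4]$ with the following property. Let $x$ consist of $j\ge1$ triples $(2\nu,-\nu,-\nu)$, $l\ge0$ pairs $(\alpha,-\alpha)$ and $n_0\ge0$ zeros, where $0\le\nu\le\epsilon_0p$ and $0\le\alpha\le p$. Put $\omega^2=1+(3j+n_0)p+2l(p-\alpha^2)$. Then $\Psi(x)\le-\kappa j\nu^3/\omega^3$.
\end{Lemma}
\begin{proof}
The characteristic function of $S_x$ is $\varphi=(U-\iu Y)^jQ$, where
\[
U=r^3+3r\nu^2\sigma^2,\qquad Y=2\nu^3\sigma^3,\qquad Q=r^{n_0}(r^2+\alpha^2\sigma^2)^l .
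\]
For $j\le2$, $\operatorname{Im}\varphi=-jYU^{j-1}Q$ exactly. For $j\ge3$, Taylor's theorem in $Y$ gives
\[
|\operatorname{Im}\varphi+jYU^{j-1}Q|\le\tbinom j3Y^3|U-\iu Y|^{j-3}|Q|\lesssim j^3\nu^9\sigma^9e^{-\omega^2\sigma^2/4}.
\]
The last step applies (\ref{mod}) to all but nine voters, whose total variance is at least $(\omega^2-1)/2-9$. By (\ref{gauss}), this error contributes at most $C(j\nu^3/\omega^3)^3$ to (\ref{inv}).

The main term contributes $-\frac{2j\nu^3}\pi\int_0^\pi(1+\cos\theta)J\,d\theta$ with $J=\sigma^2U^{j-1}Q$. Here $J\ge0$ when $r\ge0$, and $|J|$ is nondecreasing in $|r|$, so (\ref{fold}) applies. We have $r\ge1-p\theta^2/2$. If $Z,Z'$ are independent voters with mean $\alpha$, then $r^2+\alpha^2\sigma^2=\E\cos(\theta(Z-Z'))\ge1-(p-\alpha^2)\theta^2$. For $\theta\le1/\omega$, it follows that
\[
U^{j-1}Q\ge r^{3j+n_0}(r^2+\alpha^2\sigma^2)^l\ge1-\theta^2(\omega^2-1)/2\ge1/2 .
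\]
So the main term is at most $-\kappa j\nu^3/\omega^3$. Since $j\nu^3/\omega^3\le\epsilon_0^3$, it dominates the error when $\epsilon_0$ is small.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}
We first bound the progress made in one coordinate.

\begin{Lemma}\label{drift}
Condition on the past at round $t$, fix a coordinate $i$, and let $u=\nabla F(\w^{(t)})_i$. Then, under any attack,
\[
u\,\E V_i^{(t)}\ge\kappa H(u)-C\frac{\beta^2}{s_0+\beta}.
\]
\end{Lemma}
\begin{proof}
By symmetry, let $u\ge0$. The output probabilities of the compressor are affine in its input. By Assumption \ref{A3}, the honest messages in coordinate $i$ are therefore independent voters with means $x_m=\nabla f_m(\w^{(t)})_i/M\in[-a,a]$, and $\sum_mx_m=u$.

The attackers' total is at least a variable $W$ that has mean $-k$ and is independent of the honest messages. In the unrestricted model, $W=-K$. In the restricted model, (\ref{coupling}) lets us take a sum of $K$ voters with mean $-a$. Thus $\E V_i^{(t)}\ge D:=\E\sign(S_x+W)$.

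We lower $x$ to a balanced vector. Set $y_m=\min\{x_m,0\}+\gamma\max\{x_m-u/M,0\}$. The sum $\sum_my_m$ is nonpositive at $\gamma=0$. At $\gamma=1$, it is at least $\sum_m(x_m-u/M)=0$. Choose $\gamma\in[0,1]$ that makes it zero. Then $y_m\le x_m$ and $|y_m|\le\min\{|x_m|,|x_m-u/M|\}$. Assumption \ref{A4} and H\"older's inequality give $\|y\|_3^3\le Mz^3$ and $\|y\|_2^2\le Mz^2$.

\textbf{Case 1: $u\ge20+2k$.} The sum $S_x+W$ has mean $u-k\ge\max\{20,u/2\}$ and variance at most $2s^2$. Lemma \ref{coarse}(a) gives $uD\gtrsim H(u)$.

\textbf{Case 2: $u<20+2k$ and $\beta\ge1/128$.} Here $u\lesssim\beta$. The sum $S_y+W$ has mean $-k$ and variance at least $s_0^2-1$. By monotonicity and Lemma \ref{coarse}(b),
\[
D\ge-\min\bigg\{1,\frac{\beta+4}{\sqrt{s_0^2-1}}\bigg\}\ge-\frac{2(\beta+4)}{\beta+4+\sqrt{s_0^2-1}}\ge-\frac{C\beta}{s_0+\beta}.
\]
The claim follows because $H(u)\lesssim H(\beta)\le\beta^2/(s_0+\beta)$.

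\textbf{Case 3: $u<20+2k$ and $\beta<1/128$.} Now $k<1$, so either $K=0$ or the attackers are restricted. Also $z^2\le p/4$. Indeed, otherwise $z^2>z/4$, so $z>1/4$ and $\beta_1\ge Mz^3/(1+M)>1/128$.

Let $\epsilon\le1/16$, $x'=y+\frac{\epsilon}{21}(x-y)$ and $u'=\epsilon u/21\le\epsilon$. Then $y\le x'\le x$ and $\|x'-y\|_1=u'$. Append $K$ entries equal to $-a$ to $x'$, and call the result $\tilde x$. It has length $N\in[M,2M]$ and sum $u'-k$, and
\[
\|\tilde x\|_2^2\le Mz^2+2au'+ak\le Np/2,\qquad\|\tilde x\|_3^3\le4Mz^3+4u'^3+k .
\]
Lemma \ref{fine} yields $D\ge\Psi(\tilde x)\ge(\kappa u'-Cu'^3-C\beta)/s$. Fixing a small $\epsilon$, we obtain $D\ge(\kappa u-C\beta)/s$ with new constants. Young's inequality gives $uD\ge(\kappa u^2-C\beta^2)/s$, again with new constants. Finally, $u^2/s\ge H(u)$ and $2s\ge s_0+\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
We claim that
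\begin{equation}\label{Hbound}
R:=\frac1{dT}\sum_{t=0}^{T-1}\sum_{i=1}^d\E H\big(\nabla F(\w^{(t)})_i\big)\lesssim\rho+\frac{\beta^2}{s_0+\beta}.
\end{equation}
If $\beta\ge c$, this holds because $R\le H(c)\le H(\beta)$. Let $\beta<c$. Then $P(V_i^{(t)}\ne0)\le2q$. For $K=0$ or restricted attackers, this is a union bound. For $K\ge1$ unrestricted attackers, $1\le\beta<c\le Mp$ forces $q=1$. Assumption \ref{A2} now gives
\[
\eta\,\E\langle\nabla F(\w^{(t)}),\V^{(t)}\rangle\le\E\big[F(\w^{(t)})-F(\w^{(t+1)})\big]+L\eta^2dq .
\]
Summing over $t$ and applying Assumption \ref{A1} and Lemma \ref{drift} proves (\ref{Hbound}).

Since $H(u)\ge u^2/(s+c)$ for $|u|\le c$, (\ref{l2}) follows. By Jensen's inequality, $H(\mathrm{Err}_T/d)\le R$, so $\mathrm{Err}_T/d\le R+\sqrt{sR}$. Both $\beta^2/(s_0+\beta)$ and $\sqrt{s\beta^2/(s_0+\beta)}$ are at most $\Fl$, which proves (\ref{l1}).
\end{proof}

\subsection{Proof of Theorem \ref{floor}}
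We construct a gradient along which the vote makes no progress, and then a loss that has this gradient on a half-space. We may assume $\beta>0$.

A \emph{column} describes one coordinate. It consists of a number $u\ge0$, a vector $y\in[-z,z]^M$ with $\sum_my_m=0$ and $|y_m|+u/M\le a$, and a fixed attack with total $W$. Its vote is $\sign(S_x+W)$, where $x_m=y_m+u/M$, and $D$ denotes the mean of this vote. In the \emph{null attack}, all attackers compress $0$. In the \emph{full attack}, they compress $-c$ if restricted and send $-1$ if unrestricted, so that $\E W=-k$.

\begin{Lemma}\label{col1}
There is a column with $u\gtrsim\min\{c,\beta\}$ and $D\le0$.
\end{Lemma}
\begin{proof}
Suppose first that $k\le\beta_1$. Let $y$ consist of $\lfloor M/3\rfloor$ triples with $\nu=\epsilon_0z$, padded with zeros, and use the null attack. At $u=0$, Lemma \ref{skew} applies with $\omega\asymp s$ and gives $D\le-\kappa\beta_1/s$. Increase $u$ to $\epsilon\beta_1\le Mz/8$. Throughout, $|x_m|\le5z/8$, so the variance is at least $Mp/2$. By Lemma \ref{coarse}(c), $D$ grows by at most $C\epsilon\beta_1/s$ and remains nonpositive.

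Suppose now that $k>\beta_1$, and take $y=0$. There are three cases.
\begin{itemize}
\item If $k\ge40$, use the full attack and $u=\min\{c,k/2\}$. The tally has mean at most $-20$, and Lemma \ref{coarse}(a) applies.
\item If $k<40$ and the attackers are restricted, let them compress $-2\epsilon c$, and take $u=\epsilon k$. All $M+K$ means are at most $2\epsilon a$ in absolute value. Their sum is $-\epsilon k$ and their $\ell_1$ norm is $3\epsilon k$. Lemma \ref{fine} gives $D\le(-\kappa\epsilon k+C\epsilon^3k^3)/s\le0$.
\item If $k<40$ and the attackers are unrestricted, then $K\ge1$. Use the full attack. At $u=0$, (\ref{inv}) and (\ref{fold}) give
\[
D\le\E\sign(S_0-1)=-\frac1\pi\int_0^\pi(1+\cos\theta)r^Md\theta\le-\frac1{2\pi s}.
\]
By Lemma \ref{coarse}(c), $D\le0$ still holds at $u=\epsilon\min\{c,1\}$.\qedhere
\end{itemize}
\end{proof}

If $z^2\le p/2$ or $\beta>s$, then $\Fl\le\sqrt2\beta$, and this column will suffice. The remaining case needs two columns.

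\begin{Lemma}\label{col2}
Suppose that $z^2>p/2$ and $\beta\le s$. There are two columns, with values $(u_1,D_1)$ and $(u_2,D_2)$, and a number $\delta\in(0,1/4]$ such that
\[
D_1\le-\delta,\qquad0\le D_2\le1/4,\qquad u_2D_2\le u_1\delta,\qquad u_2\gtrsim\Fl .
\]
Each of the two votes is nonzero with probability at least $1/4$.
\end{Lemma}
\begin{proof}
The hypothesis implies $p\ge a\ge z>1/2$, $\beta_1\ge1/16$, $K\le2k$ and $s_0^2\le1+M/2\le M$. We first find a column with $u_1\asymp\beta$ and $D_1\le-\kappa\beta/(s_0+\beta)$.

\textbf{Case 1: $k<40$.} Here $\beta\asymp1$ and $K<80$. Let $n$ be the smallest integer that is at least $\max\{3,s_0^2\}$ and has the parity of $M$. Then $n\le M$ and $n\asymp s_0^2$. Let $y$ consist of $\lfloor n/3\rfloor$ triples with $\nu=\epsilon_0z$ and $(M-n)/2$ pairs with $\alpha=z-1/(8M)$, padded with zeros. Use the null attack. In Lemma \ref{skew},
\[
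\omega^2=1+(n+K)p+(M-n)(p-\alpha^2)\le n+K+s_0^2+\tfrac14\lesssim s_0^2 .
\]
So the mean vote at $u=0$ is at most $-\kappa/s_0$. Increase $u$ to $u_1=\epsilon\le1/8$. Throughout, $|y_m|+u/M\le z$, so the variance is at least $s_0^2-1$. By Lemma \ref{coarse}(c), $D_1\le-(\kappa-8\epsilon)/s_0$, as required.

\textbf{Case 2: $k\ge40$.} Here $\beta\asymp k\le M$. Take $u_1=k/4$ and the full attack. Let $y$ consist of $\lfloor(M-1)/2\rfloor$ pairs with $\alpha=z-u_1/M>0$, and one or two zeros. Then $\|x\|_2^2\ge\|y\|_2^2\ge(M-2)\alpha^2\ge Mz^2-2u_1-2$. The tally has mean $-3k/4$ and variance at most $s_0^2+1+2u_1+K\le(s_0+k)^2$. Lemma \ref{coarse}(a) gives the required bound.

In both cases, set $\delta=\kappa\beta/(s_0+\beta)$ with $\kappa\le1/4$. For the second column, take $y=0$, the null attack, and
\[
u_2=\epsilon\beta\sqrt{s/(s_0+\beta)}\le\epsilon s\le\epsilon M
\]
with a new $\epsilon\le1/4$. Since $\beta\le s$, we have $u_2\ge\epsilon\Fl/\sqrt2$. Lemma \ref{coarse}(c) gives $0\le D_2\le Cu_2/s\le C\epsilon$, and hence $u_2D_2\le C\epsilon^2\beta^2/(s_0+\beta)$. A small $\epsilon$ gives the stated inequalities.

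Each column contains a voter with $|x_m|\le p/2$. As $p>1/2$, this voter takes no value with probability above $3/4$. Conditioning on the other messages shows that the tally is zero with probability at most $3/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{floor}]
Under the hypothesis of Lemma \ref{col2}, assign its first column to $\lceil d/2\rceil$ coordinates and its second to the others. Otherwise, assign the column of Lemma \ref{col1} to all coordinates. Let $g_i$ and $y^{(i)}$ be the values of $u$ and $y$ in coordinate $i$. Then $\|\g\|_1\ge d\|\g\|_\infty/3$ and $\|\g\|_\infty\gtrsim\min\{c,\Fl\}$. Let $\tilde V_i^{(n)}$, for $n\ge0$ and $i\le d$, be independent copies of the column votes. We claim that
\begin{equation}\label{stall}
P\Big(\sum_{n<t}\eta_n\langle\g,\tilde\V^{(n)}\rangle\le0\Big)\ge\frac1{88}.
\end{equation}

With one column, $D\le0$. Each vote can be made symmetric by randomly changing some outcomes $-1$ to $0$. This only increases the sum, so the probability is at least $1/2$.

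With two columns, randomly change some outcomes $-1$ of the first column to $+1$, so that its mean becomes exactly $-\delta$. This increases the sum, whose mean is still nonpositive because $u_2D_2\le u_1\delta$. Every vote now has variance at least $1/4-1/16$, and its fourth central moment is at most four times its variance. Hence the centered sum $X$ satisfies $\E X^4\le22(\E X^2)^2$. We apply the fourth moment method \citep{berger1997}. If $X$ is not identically zero, the H\"older and Cauchy--Schwarz inequalities give
\[
\frac{\E X^2}{22}\le\frac{(\E X^2)^3}{\E X^4}\le(\E|X|)^2=4\big(\E[|X|\mathbf{1}\{X<0\}]\big)^2\le4\,\E X^2\,P(X<0).
\]
This proves (\ref{stall}).

Let $\hat\g=\min\{1,G/\|\g\|_\infty\}\,\g$, so that $\|\hat\g\|_1\gtrsim d\min\{G,\Fl\}$. Set $\w^{(0)}=\boldsymbol0$ and
\begin{equation}\label{ramp}
F(\w)=\chi(\langle\hat\g,\w\rangle),\qquad\chi'(v)=\min\big\{1,\max\{0,1+Lv/\|\hat\g\|_2^2\}\big\}.
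\end{equation}
The function $F$ is convex with an $L$-Lipschitz gradient, and $F(\boldsymbol0)-\inf F=\|\hat\g\|_2^2/(2L)\le\Delta$. The losses $f_m(\w)=F(\w)+M\sum_iy_m^{(i)}w_i$ average to $F$. They satisfy Assumptions \ref{A3} and \ref{A4} by the definition of a column. The attackers follow the attack of each column, independently across coordinates and rounds.

Since $\boldsymbol0\le\nabla F\le\g$ everywhere, (\ref{coupling}) couples the algorithm to the column votes so that $\V^{(n)}\le\tilde\V^{(n)}$ for all $n$. On the event in (\ref{stall}), we then have $\langle\hat\g,\w^{(t)}\rangle\ge0$, and so $\nabla F(\w^{(t)})=\hat\g$.
\end{proof}

\subsection{Proof of Theorem \ref{transient}}
\begin{proof}
We take $f_m=F$ and $\w^{(0)}=\boldsymbol0$. The vote $V$ in a coordinate with gradient $u\in[-c/2,c/2]$ has a mean $\psi(u)$ of the same sign as $u$, and
\begin{equation}\label{psi}
|\psi(u)|\le\frac{C_0|u|}{s+|u|},\qquad\frac q8\le P(V\ne0)\le2q
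\end{equation}
for an absolute constant $C_0$. The first bound follows from $\psi(0)=0$, $|\psi|\le1$ and Lemma \ref{coarse}(c). For the second, condition on the set of nonzero messages. Each of them takes either sign with probability at most $3/4$, so $P(V\ne0)\ge\frac14(1-(1-p)^M)\ge q/8$. The upper bound is a union bound.

Let $\rho_1=\Delta/(d\eta T)$. We have $\rho+\sqrt{s\rho}\le(\rho_1+\sqrt{s\rho_1})+L\eta+\sqrt{sL\eta q}$, so it suffices to treat these three terms separately.

\textbf{The term $\rho_1+\sqrt{s\rho_1}$.} Let $\gamma=\epsilon\min\{G,\rho_1+\sqrt{s\rho_1}\}$ with $\epsilon\le1/2$, and let $\hat\g=(\gamma,\dots,\gamma)$. Take $F(\w)=\chi(\langle\hat\g,\w\rangle+\Delta/2)$ with $\chi$ as in (\ref{ramp}). The initial gap is $\Delta/2+d\gamma^2/(2L)\le\Delta$. As before, the votes are dominated by independent votes with mean $\psi(\gamma)\ge0$. Write each of these as a symmetric variable plus a Bernoulli variable with mean $\psi(\gamma)$.

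Fix $t<T$. The sum of the symmetric parts before round $t$ is nonpositive with probability at least $1/2$. By Markov's inequality, the sum of the Bernoulli parts exceeds $\Delta/(2\eta\gamma)$ with probability at most
\[
2\gamma\psi(\gamma)/\rho_1\le2C_0H(\gamma)/\rho_1\le4C_0\epsilon\le1/4 .
\]
Here we used $H(\epsilon v)\le\epsilon H(v)$ and $H(\rho_1+\sqrt{s\rho_1})\le2\rho_1$. So with probability at least $1/4$, we have $\langle\hat\g,\w^{(t)}\rangle\ge-\Delta/2$ and $\nabla F(\w^{(t)})=\hat\g$. Thus $\mathrm{Err}_T\ge d\gamma/4$.

\textbf{The term $L\eta$.} Let $\ell=\eta/\lceil L\eta/G\rceil$ and $\gamma=L\ell/(2\pi)$, so that $\frac12\min\{G,L\eta\}\le L\ell\le G$. Take $F(\w)=\frac{\gamma^2}L\sum_i\sin(2\pi w_i/\ell)$. Its gradient is $L$-Lipschitz with coordinates bounded by $\gamma\le c$, and the initial gap is $d\gamma^2/L\le\Delta$. All iterates lie in $\eta\mathbb{Z}^d$, where every partial derivative equals $\gamma$. Thus $\mathrm{Err}_T=d\gamma$.

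\textbf{The term $\sqrt{sL\eta q}$.} Let $\gamma=\min\{G,\sqrt{sL\eta q}\}$. If $\gamma\le L\eta$, the previous construction suffices. Otherwise, let $n=\lceil\gamma/(L\eta)\rceil\le2\gamma/(L\eta)$, so that $n^2\le4sq/(L\eta)$. Let $F$ be the convex function, minimized at $\boldsymbol0$, with
\[
\nabla F(\w)_i=\tfrac L4\sign(w_i)\min\{|w_i|,\eta n\}\in[-c/2,c/2].
\]
Fix $i$, and put $X_t=w_i^{(t)}/\eta$ and $Y_t=\min\{|X_t|,n\}$. Then $X_{t+1}=X_t-V$, and the gradient coordinate has magnitude $L\eta Y_t/4$. Given the past,
\begin{align*}
\E\Big[\cos\frac{X_t}n-\cos\frac{X_{t+1}}n\Big]&=\cos\frac{X_t}n\Big(1-\cos\frac1n\Big)P(V\ne0)-\sin\frac{X_t}n\,\sin\frac1n\;\E V\\
&\ge\frac q{n^2}\Big(\frac1{24}-(2+C_0)\frac{Y_t}n\Big).
\end{align*}
We used $\cos(X_t/n)\ge1-2Y_t/n$, $\frac1{3n^2}\le1-\cos\frac1n\le\frac1{2n^2}$, and (\ref{psi}), which gives $|\E V|\le C_0L\eta Y_t/(4s)\le C_0qY_t/n^2$. Summed over $t<T$, the left side telescopes in expectation to at most $2$.

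If $qT\ge96n^2$, it follows that $\frac1T\sum_t\E Y_t\ge n/(48(2+C_0))$, so $\mathrm{Err}_T\gtrsim dL\eta n\ge d\gamma$. If $qT<96n^2$, then $T<384s/(L\eta)$ and $s\rho_1>G^2/384$. The first construction then gives $\mathrm{Err}_T\gtrsim dG$.
\end{proof}

\subsection{Proofs of Theorem \ref{exact} and Corollary \ref{tuned}}
We return to the original scaling.

\begin{proof}[Proof of Theorem \ref{exact}]
Put $e_T=\sqrt{L\Delta/(dT)}$. The minimum of $\rho$ over $\eta$ is $\rho_*=2e_T\sqrt q$, attained at the stated learning rate. Since $v\le(1+v)\min\{1,v\}\le2v$ for $v=MA/B$, we have $s^2q\asymp AB/M$. Therefore
\[
\sqrt{s\rho_*}\asymp(AB/M)^{1/4}\sqrt{e_T}.
\]
The upper bound follows from Theorem \ref{upper}, from $\rho_*\le2e_T$, and from the choice $\eta=0$, which gives $\mathrm{Err}_T\le\sqrt2\,dG$.

For $\eta>0$, Theorems \ref{floor} and \ref{transient} give $\sup\mathrm{Err}_T\gtrsim d\min\{G,\rho_*+\sqrt{s\rho_*}+\Fl\}$. If $q=1$, then $\rho_*=2e_T$, and we are done. If $q<1$, then $AB/M>A^2\ge G^2$, so $\sqrt{s\rho_*}\gtrsim\sqrt{Ge_T}\ge\min\{G,e_T\}$. This supplies the term $e_T$. For $\eta=0$, the loss (\ref{ramp}) with $\hat\g=(G,\dots,G)$, held by every worker, gives $\mathrm{Err}_T=dG$.
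\end{proof}

\begin{proof}[Proof of Corollary \ref{tuned}]
Normalize $c=1$. By Theorem \ref{exact}, $\mathcal{R}_T/d\asymp\min\{G,\sqrt{M\tau}+(AB\tau)^{1/4}+\Fl\}$. Here $\Fl\ge1/(B^2+MAB)$, with equality up to constants when $AB\ge2$. Take $T$ so large that $M\le\tau^{-1/9}$, that both stated choices of $(A,B)$ have $AB\ge2$, and that both claimed rates, divided by $d$, lie between $\sqrt{M\tau}$ and $G$. Substitution gives the upper bounds.

If $AB\ge\tau^{-1/9}$, then $(AB\tau)^{1/4}\ge\tau^{2/9}$. Otherwise $B\le AB<\tau^{-1/9}$, so $\Fl\ge\tau^{2/9}/2$. In the binary case, $B\ge(M^4\tau)^{-1/10}$ gives $(B^2\tau)^{1/4}\ge(\tau/M)^{1/5}$, and any smaller $B$ gives $\Fl\ge1/(2MB^2)\ge(\tau/M)^{1/5}/2$.
\end{proof}

\end{document}
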